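# A short proof of the classification of softmax-integrable HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes-optimal filter of a hidden Markov model (HMM) is nonlinear, yet a linear recurrent neural network (RNN) with a softmax readout can sometimes reproduce it exactly. Mah, Pughe-Sanford, Harvey and Williams showed that, under mild positivity assumptions, this happens precisely when the transition matrix is a permutation or is dense and of rank one. They also found every network that achieves it. Why do only these two classes arise? We give a short, self-contained proof of their full theorem. After one step, the odds computed by a linear RNN are monomials in the prior. If some state has two predecessors, the monomials giving the odds relative to that state have nonnegative exponents. These exponents sum to zero, so they all vanish, and the transition matrix has rank one. The network weights then follow by comparing coefficients.

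## 1 Introduction

Optimal prediction in an HMM is organized around the belief state, the posterior distribution of the latent state given the observations [1]. Each observation changes this belief in two stages. The transition matrix mixes it, and Bayes' rule reweights it. Reweighting is additive in log-coordinates, so a linear RNN with a softmax readout performs it exactly. The difficulty lies in the mixing.

Mah et al. [2] determined when the whole update can be performed exactly, and called such HMMs *softmax-integrable*. Their proof separates variables to reach a functional equation for an unknown matrix, and differentiates that equation to identify the matrix. Asymptotic estimates then constrain pairs of entries, and a case analysis propagates these constraints through the zero pattern of the transition matrix.

Here, we show that the unknown matrix never has to be identified. A sign argument, applied to a single row with two positive entries, forces all rows to be proportional. It uses no derivatives, quantitative estimates or propagation of zeros, and it treats sparse and dense matrices together. We recover the entire theorem, including the complete family of network weights in every latent dimension, without invoking any result of [2].

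## 2 Prior Work

**Exact linear filtering.** The theorem proved here is due to Mah et al. [2, Section 4 and Appendix C], whose proof is the only earlier one we know. We adopt their definitions, their notation for logits modulo constants, and their notion of a right inverse. They also test the update on priors in which one coordinate varies. They send that coordinate to infinity to compare entries, whereas we send it to zero to obtain the sign of an exponent. Our treatment of the readout and the weights condenses their linear algebra, whose last step is the familiar solution of a matrix equation by a generalized inverse [3]. The new ingredient is the proof of Theorem 1.

Zhao et al. [4, Theorem 4.4] construct exact linear filters for deterministic transitions, allowing a time-dependent encoder of several recent observations. Their construction also uses the fact that permutations commute with the componentwise logarithm.

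**Approximations and obstructions.** Rao [5] used linear recurrent circuits to approximate filtering in log-coordinates. For the symmetric two-state chain, Wen et al. [6] show that mixing acts on log-odds by a bounded map, and use a second difference at three points to show that this map is not affine. Our argument rests on a one-sided form of such boundedness, which survives when the transition matrix has zeros.

## 3 Filters, Linear RNNs, and Softmax Readouts

An HMM with $n$ states and $m$ symbols is specified by column-stochastic matrices $T\in\mathbb R^{n\times n}$ and $E\in\mathbb R^{m\times n}$. Here $T_{ij}$ is the probability of moving from state $j$ to state $i$, and $E_{yj}$ is the probability that state $j$ emits $y$. If $\mathbf u_t$ encodes the observation $y_t$, the belief state evolves by

$$\mathbf p_t\propto(E^\top\mathbf u_t)\odot(T\mathbf p_{t-1}),\qquad \mathbf 1_n^\top\mathbf p_t=1, \tag{1}$$

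where $\odot$ is the componentwise product. A linear RNN with latent state $\mathbf h_t\in\mathbb R^k$ evolves by

$$\mathbf h_t=F\mathbf h_{t-1}+G\mathbf u_t,\qquad \hat{\mathbf p}_t=\operatorname{softmax}(M\mathbf h_t+\mathbf b). \tag{2}$$

All weights are finite, $\operatorname{softmax}(\mathbf x)=\exp(\mathbf x)/\mathbf 1_n^\top\exp(\mathbf x)$, and $\exp$ and $\log$ act on each entry separately.

**Definition 1** (after [2]). An HMM is *softmax-integrable* over a set $\mathcal P$ of priors if some network $(k,F,G,M,\mathbf b)$ has two properties:

I. Each prior in $\mathcal P$ is the readout of some latent state.

II. Whenever the readout of $\mathbf h_0$ is $\mathbf p_0\in\mathcal P$, we have $\hat{\mathbf p}_t=\mathbf p_t$ for all $t\ge1$, along every observation sequence of positive probability.

## 4 Classifying softmax-integrable HMMs

We work under the four assumptions of [2].

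**Assumption 1.** $\mathcal P$ is the set $\Delta^n_\circ$ of all strictly positive probability vectors.

**Assumption 2.** Every row of $T$ contains a positive entry.

**Assumption 3.** Every entry of $E$ is positive.

**Assumption 4.** The input is the standard basis vector $\mathbf u_t=\mathbf e_{y_t}$.

Call $T$ *dense rank-one* if $T=\boldsymbol\pi\mathbf 1_n^\top$ with $\boldsymbol\pi\in\Delta^n_\circ$, and write

$$\mathbf r=T\mathbf 1_n,\qquad U=\operatorname{diag}(\mathbf r)^{-1}T,\qquad L=\log\big(\operatorname{diag}(\mathbf r)E^\top\big).$$

The classification has three parts, all proved in Appendix A. First, Property I is equivalent to

$$\operatorname{rank}[M\ \ \mathbf 1_n]=n \tag{3}$$

(Proposition 1). Such an $M$ exists exactly when $k\ge n-1$, and it has a right inverse $M^\dagger$ modulo constant vectors (Definition 2).

Second, Properties I and II force $T$ to be a permutation or dense rank-one (Theorem 1).

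Third, take any such $T$, any $M$ satisfying Equation 3, any right inverse $M^\dagger$, and any $\mathbf b$. Then Property II holds if and only if

$$F=M^\dagger UM+(I_k-M^\dagger M)K_1, \tag{4}$$

$$G=M^\dagger\big[L+(MFM^\dagger-I_n)\mathbf b\mathbf 1_m^\top\big]+(I_k-M^\dagger M)K_2 \tag{5}$$

for some $K_1\in\mathbb R^{k\times k}$ and $K_2\in\mathbb R^{k\times m}$ (Theorem 2). This is the solution family of [2, Equations 5–7].

Together, these statements show that **an HMM is softmax-integrable over $\Delta^n_\circ$ exactly when $T$ is a permutation or dense rank-one.**

### 4.1 Why only two classes arise

The odds of state $\ell$ against state $i$, one step after a prior proportional to $\boldsymbol\rho$, can be written in two ways. The filter gives a constant times $(T\boldsymbol\rho)_\ell/(T\boldsymbol\rho)_i$. The network gives a constant times $\rho_1^{a_1}\cdots\rho_n^{a_n}$, with real exponents.

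If state $i$ has two predecessors, ruling out any single prior state cannot rule out $i$. The odds therefore stay bounded as one $\rho_j$ tends to zero, and no exponent is negative. Odds also ignore the scale of $\boldsymbol\rho$, so the exponents sum to zero. Hence they all vanish, and the filter forgets its prior completely. The only way to avoid this is for every state to have a single predecessor, which makes $T$ a permutation.

### 4.2 Restricted priors and input-dependent recurrences

Two extensions take little extra work (Appendix B). The classification is unchanged if $\mathcal P\subseteq\Delta^n_\circ$ merely has nonempty interior in the simplex. Exceptional examples such as the one in [2, Section 4.2] must therefore use sets of priors with empty interior. Allowing $F$ to depend on the current symbol also admits no new HMMs.

## 5 Discussion

The obstruction to exact linear filtering is visible at a single state. Once two transitions merge there, an update that is affine in log-coordinates cannot retain any information about the prior. Proving this first also shortens the description of the weights, since the filter is already known to be affine when we solve for them.

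**Limitations.** Our subject is the exact classification. We do not revisit the separate approximation bound of [2, Section 4.1], which follows from the triangle inequality and Birkhoff's contraction theorem. We also do not classify HMMs over sets of priors with empty interior, or under other readouts.

## References

[1] Lawrence R. Rabiner. A tutorial on hidden Markov models and selected applications in speech recognition. *Proceedings of the IEEE*, 77(2):257–286, 1989.

[2] Andrew Mah, Joshua L. Pughe-Sanford, Sarah E. Harvey, and Alex H. Williams. Linear approximations to HMM filtering. In *Advances in Neural Information Processing Systems*, 2026.

[3] Roger Penrose. A generalized inverse for matrices. *Proceedings of the Cambridge Philosophical Society*, 51(3):406–413, 1955.

[4] Yike Zhao, Onno Eberhard, Malek Khammassi, Ali H. Sayed, and Michael Muehlebach. Why linear recurrent memory works in partially observable reinforcement learning. In *International Conference on Machine Learning*, 2026. arXiv:2605.31261.

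[5] Rajesh P. N. Rao. Bayesian computation in recurrent neural circuits. *Neural Computation*, 16(1):1–38, 2004.

[6] Qifu Wen, Shuaijun Liu, Zihan Zhou, Xi Zeng, and Ningxin Su. How wrong can a good predictor be? Diverging updates with vanishing predictive KL. *arXiv preprint arXiv:2609.11132*, 2026.

## A Proof of the classification

Assumptions 1–4 hold throughout this section. Write $\mathbf x\simeq\mathbf x'$ when $\mathbf x-\mathbf x'$ is a multiple of $\mathbf 1_n$, or equivalently when $\operatorname{softmax}(\mathbf x)=\operatorname{softmax}(\mathbf x')$. For matrices, $\simeq$ is read column by column. It is preserved by right multiplication by any matrix, and by left multiplication by $U$, because $U\mathbf 1_n=\mathbf 1_n$.

**Definition 2.** A *right inverse* of $M$ is a matrix $M^\dagger\in\mathbb R^{k\times n}$ with $MM^\dagger\simeq I_n$ and $M^\dagger\mathbf 1_n=\mathbf 0$.

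**Proposition 1** (Readout). *Property I, Equation 3, and the existence of a right inverse are equivalent.*

*Proof.* Softmax induces a bijection from $V=\mathbb R^n/\operatorname{span}(\mathbf 1_n)$ to $\Delta^n_\circ$, and translation by $\mathbf b$ is a bijection of $V$. Property I therefore says that $M$ maps $\mathbb R^k$ onto $V$, which is Equation 3. A linear map is onto exactly when it has a linear section, and a linear section $V\to\mathbb R^k$ is precisely a matrix as in Definition 2. □

**Lemma 1** (One step suffices). *Property II holds if and only if, for all $\mathbf h\in\mathbb R^k$ and all symbols $y$,*

$$M(F\mathbf h+G\mathbf e_y)+\mathbf b\ \simeq\ \log(E^\top\mathbf e_y)+\log\big(T\exp(M\mathbf h+\mathbf b)\big). \tag{6}$$

*Proof.* The logarithms are finite by Assumptions 2 and 3. Equation 6 says that if $\mathbf h_0=\mathbf h$, $\mathbf p_0=\hat{\mathbf p}_0$ and $y_1=y$, then $\hat{\mathbf p}_1=\mathbf p_1$. It is necessary because every $\mathbf h$ has its readout in $\Delta^n_\circ$ and every symbol has positive probability. It is sufficient by induction on $t$. □

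**Theorem 1** (Transition matrices). *If a network has Properties I and II, then $T$ is a permutation or dense rank-one.*

*Proof.* If every row of $T$ has exactly one positive entry, then $T$ has $n$ positive entries. Each of its $n$ columns sums to one, so $T$ is a permutation.

Otherwise, some row $i$ has at least two positive entries. Fix any row $\ell$ and any symbol $y$. For a strictly positive vector $\boldsymbol\rho$, put $\mathbf h=M^\dagger(\log\boldsymbol\rho-\mathbf b)$ in Equation 6. Then $\exp(M\mathbf h+\mathbf b)\propto\boldsymbol\rho$, and the left side of Equation 6 is affine in $\log\boldsymbol\rho$. Subtracting component $i$ from component $\ell$ and exponentiating gives

$$\frac{(T\boldsymbol\rho)_\ell}{(T\boldsymbol\rho)_i}=C\rho_1^{a_1}\cdots\rho_n^{a_n}\qquad\text{for all }\boldsymbol\rho>0, \tag{7}$$

with constants $C>0$ and $a_1,\dots,a_n\in\mathbb R$.

For any $j$, let $\rho_j\to0$ with the other coordinates equal to one. Row $i$ has a positive entry outside column $j$, so the left side of Equation 7 stays bounded. Hence $a_j\ge0$. The left side is also unchanged when $\boldsymbol\rho$ is doubled, so $\sum_j a_j=0$. Thus every $a_j$ is zero, and row $\ell$ is $C$ times row $i$.

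Since $\ell$ was arbitrary, $T$ has rank one. Its columns sum to one, so they all equal the same vector $\boldsymbol\pi$, which is strictly positive by Assumption 2. □

**Theorem 2** (Network weights). *Let $T$ be a permutation or dense rank-one, let $M^\dagger$ be a right inverse of $M$, and let $\mathbf b\in\mathbb R^n$. Then Property II holds if and only if $F$ and $G$ have the forms in Equations 4 and 5. In particular, the HMM is softmax-integrable.*

*Proof.* For every $\mathbf x\in\mathbb R^n$,

$$\log(T\exp\mathbf x)\simeq U\mathbf x+\log\mathbf r.$$

Indeed, for a permutation both sides equal $T\mathbf x$. For $T=\boldsymbol\pi\mathbf 1_n^\top$, we have $\mathbf r=n\boldsymbol\pi$ and $U=\mathbf 1_n\mathbf 1_n^\top/n$, so both sides are $\simeq\log\boldsymbol\pi$.

The right side of Equation 6 is therefore $\simeq U(M\mathbf h+\mathbf b)+L\mathbf e_y$. Comparing linear and constant terms in $\mathbf h$ shows that Property II is equivalent to

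$$MF\simeq UM,\qquad MG\simeq L+(U-I_n)\mathbf b\mathbf 1_m^\top. \tag{8}$$

The first relation gives $MFM^\dagger\simeq UMM^\dagger\simeq U$, so replacing $U$ by $MFM^\dagger$ in the second leaves an equivalent pair.

Both relations have the form $MX\simeq B$, whose solutions are exactly the matrices

$$X=M^\dagger B+(I_k-M^\dagger M)K.$$

To see this, note that $MX\simeq B$ implies $M^\dagger MX=M^\dagger B$, so the formula holds with $K=X$. Conversely, the formula gives $MX=MK+MM^\dagger(B-MK)\simeq B$. Taking $X=F$ and $X=G$ yields Equations 4 and 5.

Finally, $M=I_n$ satisfies Equation 3, so a network with both properties exists. □

## B Extensions

The classification is complete at this point. This section justifies the statements of Section 4.2.

**Corollary 1** (Open sets of priors). *Assume Assumptions 2–4, and let $\mathcal P\subseteq\Delta^n_\circ$ have nonempty interior in the simplex. A network has Properties I and II over $\mathcal P$ if and only if it has them over $\Delta^n_\circ$.*

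*Proof.* **Sufficiency.** Both properties pass to subsets of $\Delta^n_\circ$.

**Necessity.** By Property I over $\mathcal P$, the image of $\mathbf h\mapsto M\mathbf h+\mathbf b$ in $V$ is an affine subspace with nonempty interior. It is therefore all of $V$, which gives Property I over $\Delta^n_\circ$.

By Property II over $\mathcal P$, Equation 6 holds for every symbol on the nonempty open set of latent states whose readouts lie in the interior of $\mathcal P$. After subtracting one component from the others, Equation 6 is an equality between real-analytic functions on $\mathbb R^k$. Such functions agree everywhere once they agree on a nonempty open set. Lemma 1 now gives Property II over $\Delta^n_\circ$. □

**Remark 1** (Input-dependent recurrences). The proof of Theorem 1 uses a single symbol and a single time step. It therefore applies unchanged to $\mathbf h_t=F(y_t)\mathbf h_{t-1}+G\mathbf u_t$, with the same softmax readout.
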